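# The exact power of assume-guarantee supermartingales for finitely branching Moore machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supermartingale certificate bounds the probability that a stochastic system violates a temporal specification. Capucci and Myers have proposed extending their assume-guarantee calculus for Lyapunov functions to such certificates and to ω-regular specifications. We formulate this extension and determine exactly what it proves. The setting is a closed network of countable-state Moore machines with finitely supported initial and transition laws. Contracts are real-valued functions of the history of all the wires. For every Borel specification, the infimum of the provable bounds equals the supremum of the violation probability over the trace laws that each machine, taken alone, can produce in some environment that observes its state. One-step scalar drift inequalities are therefore as strong as intersecting arbitrary stochastic contracts, up to arbitrarily small error, for liveness as well as safety.

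This optimal bound can exceed the true probability. We show that the two agree for all Borel specifications exactly when no two machines simultaneously hold hidden information about the same future. For finite networks with rational probabilities, this condition is decidable in time polynomial in the size of the composite. One further rule, under which machines defer their random choices and take turns, gives completeness up to arbitrarily small error for every network in our setting.

## 1 Introduction

A probabilistic model checker is asked to show that a system violates its specification with probability at most $p$. When the system is assembled from components, one would like to do this one component at a time. In Pnueli's assume-guarantee style [21], each component is verified against a contract. A separate argument, which mentions only the contracts, then yields the property of the whole.

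Capucci and Myers [7] organize such arguments by treating machines and wiring diagrams as lenses. They cover Boolean safety predicates and Lyapunov functions. In the second case, the certificate of a composite is the sum of the certificates of its parts. They close by proposing an extension to quantitative ω-regular specifications, using the supermartingale certificates of [2, 3, 10]. For a single countable Markov chain, certificates of this kind are now known to be complete up to arbitrarily small error [1]. We ask how much of this survives when the certificate must be assembled from parts.

The quantitative rule of [7] has a direct stochastic counterpart. Let $h$ be the history of the wires and $o$ the next tuple of outputs. Machine $M_i$ carries a function $\varphi_i$ of $h$ and its own state $s$. An assumption $\alpha_i$ bounds the expected growth of $\varphi_i$, and a guarantee $\gamma_i$ bounds $\varphi_i$ from below:

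$$
M_i\vDash(\varphi_i;\alpha_i,\gamma_i)\iff
\begin{cases}
\mathbb E\,\varphi_i(ho,s')\le \varphi_i(h,s)+\alpha_i(ho),\\
\varphi_i(h,s)\ge\gamma_i(h).
\end{cases}
\tag{1.1}
$$

For a set $B$ of violating traces, the proof rule is

$$
\frac{\forall i,\ M_i\vDash(\varphi_i;\alpha_i,\gamma_i)\qquad \sum_i\alpha_i\le0\le\sum_i\gamma_i\qquad \sum_i\gamma_i\text{ reaches }1\text{ on every trace in }B}{\Pr(B)\le\sum_i\mathbb E\,\varphi_i(\varnothing,s_i)}.
\tag{COMP}
$$

The rule is sound but not complete. It cannot show that two machines tossing independent fair coins eventually disagree. Each machine, taken alone, is consistent with an environment that copies its coin.

Our main theorem says that this phenomenon accounts for all of the loss. Let $\mathrm{Beh}_i$ be the set of trace laws that $M_i$ can produce in environments that observe its state. Let $\mathrm{ag}(B)$ be the infimum of the bounds derivable by (COMP). Theorem 3.4 states that, for every Borel set $B$,

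$$
\mathrm{ag}(B)=\sup\{P(B):P\in\mathrm{Beh}_1\cap\dots\cap\mathrm{Beh}_n\}.
\tag{1.2}
$$

For safety specifications, (1.2) follows from convex duality. For liveness, convexity and compactness do not suffice, even when $B$ is ω-regular (Example 3.7). The key step is to round the laws on the right of (1.2) to strategies in a finitely branching decision process, with an error that is uniform over infinite time.

We then characterize the networks for which $\mathrm{ag}$ is always the true probability (Theorem 4.2). It follows that every network has a unique finest grouping of its machines for which (COMP) loses nothing (Corollary 4.3). Finally, we show that one extra rule restores completeness, up to arbitrarily small error (Corollary 4.6).

Throughout, networks are closed, state sets are countable, and initial and transition laws have finite support. Contracts may read the history of all the wires, as a specification automaton does. For two machines that read each other's outputs, this is the history of either machine's own interface. We bound the memory of contracts only in Corollary 4.4.

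**Related work.** Assumptions that cancel across a wiring are Willems' neutral supply rates [25]. Sufficient conditions for composing stochastic barrier certificates appear in [5], and sound rules with multi-objective contracts in [16, 19]. The rules of [9, 14] are complete for their finite-state settings, where an assumption is an automaton that may be a copy of a component. It is well known that trace distributions compose badly [4, 22]. To our knowledge, the power of compositional supermartingales for ω-regular specifications has not been characterized before.

Equation (1.2) is a relative of Kellerer's duality for marginal problems [12] and of finite-horizon duality for causal transport [6, 15]. Here the horizon is infinite, and the machines have hidden states and feedback. Our proof uses the regularity of the value of a decision process, an idea from gambling theory and Blackwell games [17, 18].

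## 2 Certified stochastic machines as lenses

### 2.1 A review of stochastic Moore machines

Write $DS$ for the set of finitely supported probability distributions on $S$.

**Definition 2.1.** A *machine* consists of countable sets $S,A,O$, an initial law $\iota\in DS$, and a lens $\binom uv:\binom{DS}{S}\leftrightarrows\binom AO$, that is, maps
$$v:S\to O,\qquad u:S\times A\to DS.$$
A *network* $N$ consists of machines $M_1,\dots,M_n$ and maps $w_i:O\to A_i$, where now $O=\prod_iO_i$. It is *finite* if all these sets are finite.

The $w_i$ form the backward part of a wiring lens whose outer interface has no input and displays every output. The composite is a Markov chain on $S=\prod_iS_i$ with initial law $\iota=\bigotimes_i\iota_i$. In state $s$ it emits the letter $o=v(s)=(v_i(s_i))_i$. The machines then move independently, according to $u_i(s_i,w_i(o))$.

Let $P_N$ be the law of the emitted trace on $\Omega=O^\omega$, with the product topology. We write $[h]$ for the set of traces with prefix $h$, and $\varnothing$ for the empty word. A specification is given by its set $B\subseteq\Omega$ of violating traces. Safety specifications have $B$ open, and ω-regular specifications have $B$ Borel.

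We treat measures as row vectors and functions as column vectors, and write $|\mu|$ for total mass. For $o\in O$ put
$$T_i(o)(s,s')=\mathbf 1\{v_i(s)=o_i\}\;u_i(s,w_i(o))(s'),\qquad T(o)=\bigotimes_iT_i(o),$$
and extend multiplicatively to words. The probability of emitting $h$ and then being in a given state is
$$\mu^*_h=\iota T(h)=\bigotimes_i\iota_iT_i(h).$$
Its support is a finite product $R(h)=\prod_iR_i(h)$, where $R_i(h)$ is the support of $\iota_iT_i(h)$.

Let $H$ be the set of histories with $R(h)$ nonempty, and $\Omega_H$ the set of traces all of whose prefixes lie in $H$. The sets $R_i(h)$ and $H$ are the strongest Boolean invariants available. We impose numerical conditions only on these sets.

### 2.2 Certificates as separable supermartingales

**Definition 2.2.** A *contract* for machine $i$ is a pair of functions $\alpha_i,\gamma_i:H\to\mathbb R$. Functions $\varphi_i(h,\cdot):R_i(h)\to\mathbb R$, for $h\in H$, *certify* the contract if $\varphi_i(h,\cdot)\ge\gamma_i(h)$ and
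$$\sum_{s'}u_i(s,w_i(o))(s')\,\varphi_i(ho,s')\le\varphi_i(h,s)+\alpha_i(ho)$$
whenever $ho\in H$, $s\in R_i(h)$ and $v_i(s)=o_i$.

**Definition 2.3.** A *proof* for $B$ consists of a certified contract for each machine, such that:

1. $\sum_i\alpha_i(ho)\le0$ for all $ho\in H$;
2. $\sum_i\gamma_i(h)\ge0$ for all $h\in H$;
3. every trace in $B\cap\Omega_H$ has a prefix $h$ with $\sum_i\gamma_i(h)\ge1$.

Its *bound* is $\sum_i\iota_i\varphi_i(\varnothing,\cdot)$. We write $\mathrm{ag}(B)$ for the infimum of the bounds of proofs for $B$.

Condition 3 involves neither probabilities nor machine states. For a Streett specification it is a classical fair termination statement about the contracts, which can be discharged by ordinal-valued ranking functions [13].

Call a function on $R(h)$ *separable* if it has the form $s\mapsto\sum_ig_i(s_i)$.

**Lemma 2.4.** *There is a proof for $B$ with bound $p$ if and only if there are separable functions $X_h:R(h)\to[0,\infty)$, for $h\in H$, such that*
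$$\iota X_\varnothing=p,\qquad X_h\ge\sum_{o\,:\,ho\in H}T(o)X_{ho}\quad\text{on }R(h),\tag{2.1}$$
*and every trace in $B\cap\Omega_H$ has a prefix $h$ with $X_h\ge1$ on all of $R(h)$.*

*Proof.* Suppose $X_h(s)=\sum_i\varphi_i(h,s_i)$. At $s\in R(h)$, only the letter $o=v(s)$ contributes to the sum in (2.1). Its contribution is the sum over $i$ of the expectations in Definition 2.2. So a proof yields such a family.

Conversely, choose summands $\varphi_i(h,\cdot)$ for each $X_h$. Let $\gamma_i(h)$ be the minimum of $\varphi_i(h,\cdot)$. Let $\alpha_i(ho)$ be the maximum expected increment of $\varphi_i$ over the states $s_i\in R_i(h)$ with $v_i(s_i)=o_i$. Since $R(h)$ is a product, the minimizers form a point of $R(h)$, so $\sum_i\gamma_i(h)=\min X_h$. The maximizers form a point of $R(h)$ with view $o$, so $\sum_i\alpha_i(ho)\le0$. ∎

Nesting the rule therefore gains nothing, because a sum of sums is still separable.

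## 3 Certificates from recouplings

We now describe what a machine, taken alone, allows to happen on the wires.

**Definition 3.1.** An *environment* for machine $i$ observes the history and all the states that machine $i$ has visited, including its current state $s$. It then draws a letter $o\in O$ with $o_i=v_i(s)$, and the machine moves according to $u_i(s,w_i(o))$. Let $\mathrm{Beh}_i$ be the set of laws on $\Omega$ obtained in this way, and put
$$\mathcal K=\mathrm{Beh}_1\cap\dots\cap\mathrm{Beh}_n.$$

The intersection has an operational description. For measures on $R(h)$, write $\mu\equiv\nu$ if all $n$ marginals agree. Equivalently, $\mu g=\nu g$ for every separable $g$.

**Definition 3.2.** A *recoupling* of $N$ is a family of nonnegative measures $\mu_h$ on $R(h)$, for $h\in H$, such that
$$\mu_\varnothing\equiv\iota,\qquad\mu_{ho}\equiv\mu_hT(o).$$
Its *law* is the probability measure $P$ on $\Omega_H$ with $P[h]=|\mu_h|$.

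The law exists because $\sum_o|\mu_hT(o)|=|\mu_h|$. One may picture an adversary who, after each history, replaces the joint law of the hidden states by any other law with the same marginals. The adversary who does nothing gives $(\mu^*_h)$, whose law is $P_N$.

**Lemma 3.3.** *The set $\mathcal K$ is the set of laws of recouplings. In particular $P_N\in\mathcal K$.*

**Theorem 3.4.** *For every network as in Definition 2.1 and every Borel set $B\subseteq\Omega$,*
$$\mathrm{ag}(B)=\sup_{P\in\mathcal K}P(B).$$
*If $B$ is open, some proof has exactly this bound.*

Both proofs are in Appendix A. Since $P_N\in\mathcal K$, the theorem includes the soundness of (COMP). It also shows that richer contracts cannot help, as long as they are composed by intersection.

**Corollary 3.5.** *Let $\mathcal C_i\supseteq\mathrm{Beh}_i$ be arbitrary sets of laws, and let $B$ be Borel. If $P(B)\le p$ for every $P\in\bigcap_i\mathcal C_i$, then for every $\varepsilon>0$ there is a proof for $B$ with bound at most $p+\varepsilon$.*

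*Proof.* We have $\mathcal K\subseteq\bigcap_i\mathcal C_i$. ∎

**Example 3.6.** Let two machines each toss and display a fresh fair coin at every step. Let $B$ be the event that they always agree, so that $P_N(B)=0$. For either machine, the environment that copies its coin produces the same law, and this law is concentrated on $B$. Hence $\mathrm{ag}(B)=1$.

A proof for $B$ is also a proof for some open set containing $B$. So Theorem 3.4 requires open neighborhoods of $B$ that are nearly optimal for all of $\mathcal K$ at once. A general compact convex set of laws need not admit them.

**Example 3.7.** Let $B=\{0^j1^\omega:j\ge0\}$ and fix $m$. Consider the uniform distributions on $m$ points
$$0^{j_r}1^{l_r}0^\omega\quad(1\le r\le m),\qquad l_r\ge1,\quad j_{r+1}\ge j_r+l_r.$$
Every open set containing $B$ contains $m$ such points, chosen one after another. It therefore has probability $1$ under one of these laws.

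On the other hand, if the $r$-th point converges to an element of $B$, then $l_r\to\infty$, and all later points converge to $0^\omega\notin B$. So every weak limit of these laws gives $B$ probability at most $1/m$. The same holds on their closed convex hull, which consists of mixtures of such limits.

**Remark 3.8.** One might instead assemble the Streett supermartingales of [2] from parts. Regard a Streett pair as two sets $E,F$ of histories. A trace violates it if infinitely many prefixes lie in $E$ and finitely many in $F$. A *separable Streett supermartingale* is a family of separable functions $V_h\ge0$ with
$$\sum_oT(o)V_{ho}\le V_h-\mathbf 1_E(h)\qquad\text{for }h\notin F.$$
Under a recoupling with law $P$, the process $h\mapsto\mu_hV_h/P[h]$ satisfies the same drift inequality. From any history of positive probability, the expected number of visits to $E$ before the next visit to $F$ is then finite. So the violation set is null for all of $\mathcal K$, and Theorem 3.4 gives it $\mathrm{ag}=0$. Such certificates prove nothing beyond (COMP).

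## 4 Certifying the true probability

### 4.1 Simultaneous secrets as the only obstruction

For a word $k$, put $f_i^k=T_i(k)\mathbf 1$. Thus $f_i^k(s)$ is the probability that machine $i$, started in $s$ and given the inputs prescribed by $k$, displays the outputs prescribed by $k$.

**Definition 4.1.** Let $hk\in H$. Machine $i$ has a *secret about $k$ at $h$* if $f_i^k$ is not constant on $R_i(h)$. Two distinct machines have *simultaneous secrets* if, for some $hk\in H$, both have a secret about $k$ at $h$.

**Theorem 4.2.** *For a network as in Definition 2.1, the following are equivalent.*

1. *$\mathrm{ag}(B)=P_N(B)$ for every Borel set $B$.*
2. *$\mathrm{ag}([h])=P_N[h]$ for every word $h$.*
3. *$\mathcal K=\{P_N\}$.*
4. *No two machines have simultaneous secrets.*

*For finite networks with rational probabilities, these conditions are decidable in time polynomial in the size of the composite machine.*

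The proof is in Appendix B. Condition 4 holds if all machines but one are deterministic. It also holds if every machine displays its state and at most one machine makes a random choice at each step, counting the initial choice. When it fails, condition 2 shows that (COMP) already loses on a specification with a bounded horizon.

We may also group machines into blocks. Each block is treated as one machine, the parallel product of its members, with all outputs still displayed.

**Corollary 4.3.** *Join two machines by an edge if they have simultaneous secrets. A grouping satisfies $\mathrm{ag}=P_N$ on all Borel sets if and only if every block is a union of connected components of this graph.*

*Proof.* The function $f^k$ of a block is the product of the $f_i^k$ of its members, in separate variables. When $hk\in H$, no factor vanishes identically on $R_i(h)$. So the product is constant exactly when every factor is. Now apply Theorem 4.2 to the grouped network. ∎

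For finite networks without simultaneous secrets, finite memory suffices in two basic cases.

**Corollary 4.4.** *Let $N$ be finite and without simultaneous secrets. Let the specification be given by a deterministic automaton with finite state set $Q$.*

1. *If $B$ is the event that the automaton reaches an absorbing error state, there is a proof with bound exactly $P_N(B)$.*
2. *If the automaton has a Streett condition that holds almost surely, each pair has a separable Streett supermartingale.*

*In both cases the certificate depends on the history only through a deterministic automaton with at most $|Q|\,2^{|S_1|+\dots+|S_n|}$ states.*

### 4.2 Deferred decisions as a proof rule

Theorem 4.2 suggests a repair. A machine should postpone each random choice until the result is displayed, and no two machines should choose at once. The first requirement is the principle of deferred decisions [20].

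**Construction 4.5.** When $R_i(h)$ is nonempty, let
$$p_i(o_i\mid h)=\frac{(\iota_iT_i(h))\big(v_i^{-1}(o_i)\big)}{|\iota_iT_i(h)|}.$$
This finitely supported distribution is computed from machine $i$ and its own past inputs and outputs.

The machine $M_i^\dagger$ reads all outputs. Its state consists of everything it has read and the symbol it currently displays. Time is divided into rounds of $n$ steps, and $M_i^\dagger$ displays a blank except at step $i$ of each round. On entering that step, it draws its symbol from $p_i(\cdot\mid h)$, where $h\in O^*$ is the word spelled by the completed rounds. On unreachable histories it displays a blank.

Let $N^\dagger$ be the resulting network. Let $B^\dagger$ be the set of traces of this form that spell an element of $B$. The new rule is
$$\frac{P_{N^\dagger}(B^\dagger)\le p}{P_N(B)\le p}.\tag{DEFER}$$

**Corollary 4.6.** *The rule (DEFER) is sound. For every network as in Definition 2.1, every Borel set $B$ and every $p>P_N(B)$, the rules (COMP) and (DEFER) derive $P_N(B)\le p$.*

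*Proof.* We have $|\iota_iT_i(ho)|=p_i(o_i\mid h)\,|\iota_iT_i(h)|$. Hence $P_N[ho]=P_N[h]\prod_ip_i(o_i\mid h)$, and so $P_{N^\dagger}(B^\dagger)=P_N(B)$. In $N^\dagger$, the history determines the state of every machine except the one whose turn it is. There are therefore no simultaneous secrets, and Theorem 4.2 applies. ∎

The price is that $M_i^\dagger$ has infinitely many states, and its transitions are computed from conditional laws on the states of $M_i$. One might hope instead to keep the original machines and replace the sum in (COMP) by a product, or use vector-valued certificates. No fixed dimension suffices.

**Proposition 4.7.** *Let two machines each draw a uniform symbol from $\{1,\dots,m\}$ and display it forever. Let $B$ be the event that the symbols agree, so that $P_N(B)=1/m$. For any $\varphi_1,\varphi_2:\{1,\dots,m\}\to\mathbb R^d$, there are initial laws $\iota_1',\iota_2'$ with $\iota_i'\varphi_i=\iota_i\varphi_i$ under which $B$ has probability at least $(d+1)^{-2}$.*

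Consider any sound rule that uses each initial law only through $d$ expectations and a set containing its support. Its premises remain true when $\iota_i$ is replaced by $\iota_i'$. So it cannot derive a bound below $(d+1)^{-2}$ for this network, however it combines the certificates and however large $m$ is.

## 5 Conclusion and Future Work

For finitely branching machines, the supermartingale extension of the calculus of [7] has an exact semantics. Up to arbitrarily small error, it proves those bounds on Borel specifications that hold under every recoupling. It matches the true probabilities precisely in the absence of simultaneous secrets, and deferring decisions removes such secrets.

Two extensions are not covered. The first is to infinitely supported or continuous noise, since our proof uses the finiteness of $R(h)$ both for duality and for rounding. The second is to contracts that read only a machine's own wires in a larger network. The adversary's choices after different histories then constrain one another, so they no longer form a decision tree.

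## A Proofs of Section 3

*Proof of Lemma 3.3.* Let $(\mu_h)$ be a recoupling and fix $i$. Let $m_h(s_i,o)$ be the $\mu_h$-mass of the states with $i$-th coordinate $s_i$ and view $o$. Consider the environment that, at history $h$ and state $s_i$, draws $o$ with probability proportional to $m_h(s_i,o)$.

We claim that the probability of history $h$ and current state $s_i$ is the $i$-th marginal of $\mu_h$ at $s_i$. This holds initially. If it holds at $h$, the corresponding measure at $ho$ is $m_h(\cdot,o)T_i(o)$. This is the $i$-th marginal of $\mu_hT(o)$, hence of $\mu_{ho}$. So the law of the recoupling lies in $\mathrm{Beh}_i$.

Conversely, let $P\in\mathcal K$, and choose for each $i$ an environment producing $P$. Under it, let $m_{i,h}(s_i,o)$ be the probability of history $h$, current state $s_i$ and next letter $o$. This vanishes unless $s_i\in R_i(h)$ and $v_i(s_i)=o_i$, and its sum over $s_i$ is $P[ho]$. In particular $P$ is concentrated on $\Omega_H$. For $s\in R(h)$ and $o=v(s)$, put
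$$\mu_h(s)=P[ho]^{1-n}\prod_im_{i,h}(s_i,o),$$
or $0$ if $P[ho]=0$. The restriction of $\mu_h$ to the states with view $o$ has $i$-th marginal $m_{i,h}(\cdot,o)$. Hence $|\mu_h|=P[h]$ and $\mu_\varnothing\equiv\iota$. Moreover, the $i$-th marginals of $\mu_hT(o)$ and $\mu_{ho}$ both give the probability of history $ho$ and a given current state of machine $i$. So $(\mu_h)$ is a recoupling with law $P$. ∎

Write $C(B)=\sup_{P\in\mathcal K}P(B)$. We first construct proofs for open sets, and then approximate Borel sets from outside.

### A.1 Open sets

The following form of the Hahn–Banach sandwich theorem extends a certificate by one step.

**Lemma A.1.** *Let $Y,Z$ be finite sets, $L\subseteq\mathbb R^Z$ a subspace, and $T$ a nonnegative $Y\times Z$ matrix with no zero column. Let $\Phi:\mathbb R_+^Z\to[0,\infty)$ be positively homogeneous and superadditive, with $\Phi(\nu)=\Phi(\nu')$ whenever $\nu-\nu'\in L^\perp$. Suppose $f\in\mathbb R^Y$ satisfies $\Phi(\mu T)\le\mu f$ for all $\mu\ge0$. Then there is $g\in L$ with $Tg\le f$ and $\Phi(\nu)\le\nu g$ for all $\nu\ge0$.*

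*Proof.* For $y\in\mathbb R^Z$, put
$$G(y)=\inf\{\mu f-\Phi(\nu):\ \mu,\nu\ge0,\ \ y-\mu T+\nu\in L^\perp\}.$$
An admissible pair exists: take $\mu$ constant and large, and $\nu=\mu T-y$. For $y=0$, every admissible pair has value $\mu f-\Phi(\mu T)\ge0$, so $G(0)=0$. Admissible pairs can be added and scaled, so $G$ is sublinear. It is finite, because $G(y)+G(-y)\ge0$.

By Hahn–Banach there is $g$ with $yg\le G(y)$ for all $y$. Since $G\le0$ on the subspace $L^\perp$, we have $g\in L$. Taking $y=\mu T$ gives $Tg\le f$, and taking $y=-\nu$ gives $\Phi(\nu)\le\nu g$. ∎

**Lemma A.2.** *Every open set $U\subseteq\Omega$ has a proof with bound at most $C(U)$.*

*Proof.* Let $h\in H$ and let $\nu\ge0$ be a measure on $R(h)$. A *recoupling from $(h,\nu)$* is a family as in Definition 3.2, indexed by the extensions of $h$ in $H$, with initial condition $\mu_h\equiv\nu$. It defines a measure of mass $|\nu|$ on $[h]$. Let $\Phi_h(\nu)\in[0,|\nu|]$ be the supremum of the mass that such a measure gives to $U$.

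Recouplings can be scaled and added, so $\Phi_h$ is positively homogeneous and superadditive. It depends only on the marginals of $\nu$. We have $\Phi_\varnothing(\iota)=C(U)$, and $\Phi_h(\nu)=|\nu|$ when $[h]\subseteq U$. Choosing $\mu_h=\nu$ and continuing separately after each letter gives
$$\Phi_h(\nu)\ge\sum_{o\,:\,ho\in H}\Phi_{ho}(\nu T(o)).\tag{A.1}$$

We construct separable functions $X_h$ with $\Phi_h(\nu)\le\nu X_h$ for all $\nu\ge0$, by induction on $h$. For the root, apply Lemma A.1 with $Y$ a point, $Z=R(\varnothing)$, $L$ the separable functions, $T=\iota$, $\Phi=\Phi_\varnothing$ and $f=C(U)$. This gives $X_\varnothing$ with $\iota X_\varnothing\le C(U)$.

Given $X_h$, take $Y=R(h)$ and $f=X_h$, and let $Z$ be the disjoint union of the finitely many nonempty sets $R(ho)$. Let $L$ consist of the functions that are separable on each piece, let $T$ have blocks $T(o)$, and let $\Phi=\sum_o\Phi_{ho}$. No column of $T$ is zero, because $\mu_h^*T(o)$ has support $R(ho)$. The hypothesis on $f$ follows from (A.1). Lemma A.1 then gives all the $X_{ho}$, together with the inequality in (2.1).

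Finally, $X_h(s)\ge\Phi_h(\delta_s)$. This is nonnegative, and it equals $1$ when $[h]\subseteq U$. Lemma 2.4 completes the proof. ∎

### A.2 Finitely branching decision trees

A *decision tree* has, at each node, a finite nonempty set of actions. Each action is a probability distribution on its own finite set of children. The space $\Xi$ of infinite paths is compact and metrizable. A *strategy* chooses one action at each node. For a Borel set $E\subseteq\Xi$, let $\mathrm{val}_x(E)$ be the supremum over strategies of the probability of $E$, starting from node $x$. We omit $x$ at the root.

The next lemma is a regularity result of the kind found in [17, 18]. We include a proof, whose zero-one step is in the spirit of [23].

We use Choquet's theorem [11, Theorem 30.13] in the following form. Let $c$ be a finite, nonnegative, monotone function on all subsets of a compact metrizable space. Suppose $c$ is continuous along increasing sequences of sets, and its value on each compact set is the infimum of its values on open supersets. Then, for Borel $E$, $c(E)$ is the supremum of $c$ over the compact subsets of $E$.

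**Lemma A.3.** *For every Borel set $E\subseteq\Xi$, we have $\mathrm{val}(E)=\inf\{\mathrm{val}(G):G\supseteq E\text{ open}\}$.*

*Proof.* For an arbitrary set $E$, put $c_x(E)=\inf\{\mathrm{val}_x(G):G\supseteq E\text{ open}\}$. This is monotone and countably subadditive, agrees with $\mathrm{val}_x$ on open sets, and depends only on the paths of $E$ through $x$. Strategies at the children of $x$ can be combined, so for every action $a$ at $x$,
$$c_x(E)\ge\sum_ya(y)\,c_y(E).\tag{A.2}$$

*Step 1: if $r_0=\sup_xc_x(Z)<1$, then $r_0=0$.* Let $r>r_0$ and fix $x$. Cover the paths of $Z$ through $x$ by an open set of paths through $x$ with $\mathrm{val}_x<r$. This set is a disjoint union of cylinders at nodes $y$. Inside each cylinder, cover $Z$ by an open set with $\mathrm{val}_y<r$. The union of these smaller sets has $\mathrm{val}_x\le r^2$. Hence $r_0\le r_0^2$.

*Step 2: $c$ is continuous along increasing sequences.* Let $E_m\uparrow E$ and put $W(x)=\lim_mc_x(E_m)$. By (A.2), $W$ is a nonnegative supermartingale under every strategy. Fix $0<\delta<1$, and let $G$ be the open set of paths that visit a node with $W>1-\delta$. Ville's maximal inequality gives $\mathrm{val}(G)\le W(\mathrm{root})/(1-\delta)$.

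If $W(x)>1-\delta$, no path of $E_m\setminus G$ passes through $x$. Otherwise $c_x(E_m\setminus G)\le W(x)\le1-\delta$. By Step 1, $c(E_m\setminus G)=0$. Countable subadditivity now gives
$$c(E)\le\frac{\lim_mc(E_m)}{1-\delta},$$
and we let $\delta\to0$.

*Step 3: $c(K)\le\mathrm{val}(K)$ for compact $K$.* Let $K_m$ be the union of the cylinders of depth $m$ that meet $K$. These sets are open and decrease to $K$. Choose a strategy $\sigma_m$ that is optimal for $K_m$, and pass to a subsequence that converges at every node to a strategy $\sigma$. For $m\ge j$, the strategy $\sigma_m$ gives $K_j$ probability at least $\mathrm{val}(K_m)\ge c(K)$. The same then holds for $\sigma$, and we let $j\to\infty$.

By Step 2, Choquet's theorem applies to $c$. With Step 3 it gives $c(E)\le\mathrm{val}(E)$ for Borel $E$. The reverse inequality is immediate. ∎

### A.3 Rounding recouplings

The recoupling adversary has a continuum of moves, and the trace does not record them. We first reduce to finitely many moves. The idea is to reserve an $\varepsilon$ fraction of the mass and use it to absorb all rounding errors.

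**Lemma A.4.** *For each $0<\varepsilon<1$, there are a decision tree and a continuous map $\pi:\Xi\to\Omega$ with the following properties.*

1. *For every strategy, the image under $\pi$ of its law belongs to $\mathcal K$.*
2. *For every $P\in\mathcal K$, one such image $P'$ satisfies $P'(U)\ge(1-\varepsilon)P(U)$ for all open $U$.*

*Proof.* Let $h\in H$ have length $t$, and let $\nu\ge0$ be a measure on $R(h)$. The set $\{\mu\ge0:\mu\equiv\nu\}$ is a compact polytope, and $\mu_h^*$ is strictly positive on $R(h)$. So the polytope has a finite subset $\mathcal D_h(\nu)$ that approximates each of its points to within $\varepsilon2^{-t-1}\mu_h^*$, coordinate by coordinate.

Label the root of the tree by $(\varnothing,\iota)$. At a node labelled $(h,\nu)$, the actions are the measures $\mu\in\mathcal D_h(\nu)$. For each $o$ with $\mu T(o)\ne0$, action $\mu$ has a child labelled $(ho,\mu T(o))$, chosen with probability $|\mu T(o)|/|\mu|$. Let $\pi$ read off the letters along a path.

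A strategy reaches at most one node over each history $h$. Let $\mu_h$ be its action there, or $0$ if it reaches none. This family is a recoupling, and the node is reached with probability $|\mu_h|$. This proves (1).

For (2), let $(\mu_h)$ be a recoupling with law $P$. Put $\nu_\varnothing=\iota$ and $\nu_{ho}=\mu_hT(o)$. We construct $\mu_h'\in\mathcal D_h(\nu_h')$, where $\nu'_\varnothing=\iota$ and $\nu'_{ho}=\mu_h'T(o)$, while maintaining
$$\rho_h:=\nu_h'-(1-\varepsilon)\nu_h\ \ge\ \varepsilon2^{-t}\mu_h^*\qquad\text{for }h\text{ of length }t.\tag{A.3}$$

At the root, $\rho_\varnothing=\varepsilon\iota$. Suppose (A.3) holds at $h$. The measure $(1-\varepsilon)\mu_h+\rho_h$ is nonnegative, and it has the same marginals as $\nu_h'$ because $\mu_h\equiv\nu_h$. Let $\mu_h'\in\mathcal D_h(\nu_h')$ approximate it. Then
$$\mu_h'-(1-\varepsilon)\mu_h\ \ge\ \varepsilon2^{-t-1}\mu_h^*.$$
Multiplying by $T(o)$ gives (A.3) at $ho$.

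The measures $\mu_h'$ are the choices of a strategy, whose image law satisfies $P'[h]=|\mu_h'|\ge(1-\varepsilon)P[h]$. Every open set is a countable disjoint union of cylinders, so (2) follows. ∎

*Proof of Theorem 3.4.* Let $(X_h)$ be as in Lemma 2.4, with bound $p$, and let $(\mu_h)$ be a recoupling with law $P$. Since each $X_h$ is separable,
$$\mu_\varnothing X_\varnothing=p,\qquad\mu_hX_h\ge\sum_o\mu_hT(o)X_{ho}=\sum_o\mu_{ho}X_{ho}.$$
Let $J$ be the set of prefix-minimal histories with $X_h\ge1$. Their cylinders cover $B\cap\Omega_H$. All terms are nonnegative, so
$$P(B)\le\sum_{h\in J}|\mu_h|\le\sum_{h\in J}\mu_hX_h\le p.$$
Thus $C(B)\le\mathrm{ag}(B)$. Together with Lemma A.2, this proves the theorem for open sets, including attainment.

Now let $B$ be Borel, fix $0<\varepsilon<1$, and take the tree of Lemma A.4. By property (1), $\mathrm{val}(\pi^{-1}B)\le C(B)$. By Lemma A.3 there is an open set $G\supseteq\pi^{-1}B$ with $\mathrm{val}(G)\le C(B)+\varepsilon$.

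The set $G$ may depend on the adversary's moves. To remove this dependence, put
$$U=\Omega\setminus\pi(\Xi\setminus G).$$
Since $\Xi\setminus G$ is compact, $U$ is open. It contains $B$, and $\pi^{-1}U\subseteq G$. By property (2), every $P\in\mathcal K$ satisfies $(1-\varepsilon)P(U)\le\mathrm{val}(G)$. A proof for $U$ is a proof for $B$, so
$$\mathrm{ag}(B)\le C(U)\le\frac{C(B)+\varepsilon}{1-\varepsilon}.$$
Let $\varepsilon\to0$. ∎

## B Proofs of Section 4

Write $f^k=T(k)\mathbf 1$, so that $f^k(s)=\prod_if_i^k(s_i)$. If $hk\in H$, no factor vanishes identically on $R_i(h)$. If $h\in H$ but $hk\notin H$, then $f^k=0$ on $R(h)$.

*Proof of Theorem 4.2.* The implication (1)⇒(2) is trivial, and (3)⇒(1) is Theorem 3.4.

(2)⇒(3). Every $P\in\mathcal K$ satisfies $P[h]\le\mathrm{ag}([h])=P_N[h]$. Both sides sum to $1$ over the words of each length, so $P=P_N$.

(3)⇒(4). Suppose machines $i\ne j$ both have a secret about $k$ at $h$. Choose $s,s'\in R(h)$ with $f_i^k(s_i)\ne f_i^k(s_i')$, with $f_j^k(s_j)\ne f_j^k(s_j')$, and with $f_l^k(s_l)\ne0$ for $l\ne i,j$. The signed measure
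$$\zeta=(\delta_{s_i}-\delta_{s_i'})\otimes(\delta_{s_j}-\delta_{s_j'})\otimes\bigotimes_{l\ne i,j}\delta_{s_l}\tag{B.1}$$
is supported on $R(h)$, has zero marginals, and satisfies $\zeta f^k\ne0$. For small $\eta>0$, the measure $\mu_h^*+\eta\zeta$ is nonnegative. Put $\mu_{hg}=(\mu_h^*+\eta\zeta)T(g)$ for all $hg\in H$, and keep $\mu^*$ at every other history. This is a recoupling. Its law gives $[hk]$ probability $P_N[hk]+\eta\zeta f^k$, so it differs from $P_N$.

(4)⇒(3). Whenever $hk\in H$, at most one factor of $f^k$ is nonconstant, so $f^k$ is separable on $R(h)$. Let $(\mu_h)$ be a recoupling and let $g\in H$. For each factorization $g=hok$,
$$\mu_{ho}f^k=\mu_hT(o)f^k=\mu_hf^{ok}.$$
Chaining these equalities gives $|\mu_g|=\mu_\varnothing f^g=\iota f^g=P_N[g]$.

It remains to give the decision procedure. Form the graph on $S\times S$ in which a pair of states with equal views leads to every pair of their respective possible successors. The pairs lying in a common $R(h)$ are exactly those reachable from $R(\varnothing)\times R(\varnothing)$. For each such pair and each $i\ne j$, form the vector (B.1).

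We saw that if (4) fails, one of these vectors has $\zeta f^k\ne0$ for some $k$. Conversely, $\zeta f^k\ne0$ implies that $hk\in H$ and that machines $i$ and $j$ both have a secret about $k$ at $h$. So (4) holds exactly when all these vectors annihilate the span of the $f^k$. This span is the least subspace that contains $\mathbf 1$ and is closed under every $T(o)$. A basis is computable in polynomial time by the standard method for equivalence of probabilistic automata [24]; compare the trace refinement test of [8]. ∎

*Proof of Corollary 4.4.* Let $P_s$ be the trace law of the composite started in $s$. The function $s\mapsto P_s[k]=f^k(s)$ is separable on $R(h)$ for every $k$. Hence, for any signed measure $\zeta$ on $R(h)$ with zero marginals, $\sum_s\zeta(s)P_s$ vanishes on cylinders and so is zero. It follows that $s\mapsto\int\psi\,dP_s$ is separable on $R(h)$ for every measurable $\psi\ge0$ for which these integrals are finite.

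Let $q(h)$ be the state of the specification automaton after $h$. For (1), let $X_h(s)$ be the probability of reaching the error state from $(q(h),s)$. This function is separable and satisfies (2.1) with equality and $p=P_N(B)$. It equals $1$ once the error state is reached.

For (2), regard the pair $(E,F)$ as two subsets of $Q$. Let $V_h(s)$ be the expected number of visits to $E$ before the first visit to $F$, starting from $(q(h),s)$ and counting the present step. The pair holds almost surely, so every reachable bottom strongly connected component of the finite product chain that meets $E$ also meets $F$. Hence $V_h$ is finite, and so it is separable. Conditioning on the first step gives the inequality of Remark 3.8, with equality.

In both cases the function depends on $h$ only through $(q(h),R_1(h),\dots,R_n(h))$, and we choose its summands accordingly. This tuple is updated deterministically by each letter. The contracts built in Lemma 2.4 then depend only on the tuple and the next letter. ∎

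*Proof of Proposition 4.7.* Let $\Pi_i$ be the polytope of distributions $\nu$ on $\{1,\dots,m\}$ with $\nu\varphi_i=\iota_i\varphi_i$. It is cut from the nonnegative orthant by $d+1$ equations, so each vertex has at most $d+1$ nonzero entries. Put $z_i(x)=\max_{\nu\in\Pi_i}\nu(x)\ge1/m$.

The inequality $\sum_x\nu(x)/z_i(x)\le d+1$ holds at the vertices of $\Pi_i$, and hence at the uniform distribution. So some $x$ satisfies
$$\frac1{z_1(x)}+\frac1{z_2(x)}\le2(d+1).$$
The inequality of arithmetic and geometric means gives $z_1(x)z_2(x)\ge(d+1)^{-2}$. Choose $\iota_i'\in\Pi_i$ with $\iota_i'(x)=z_i(x)$. Both machines then display $x$ with probability at least $(d+1)^{-2}$. ∎
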